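# A Sharp Threshold for Fast Rates under Adaptive Clean Label Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Mianjy and Arora (2021) proved that SGD on a two-layer ReLU network has test error $\tilde O(1/(\gamma^2n))$ when the data have neural tangent margin $\gamma$ and each of the $n$ training inputs in $\mathbb R^d$ is perturbed by a sufficiently small $B\lesssim\gamma/\sqrt d$. We determine how large $B$ can be before this rate is lost for every learner. Let $B=c\gamma$, with $\gamma$ small and the dimension unrestricted.

If the attacker sees the whole sample, the threshold is exactly $c=\pi/(\pi+2)\approx0.611$. Above it, every learner has worst-case error $\tilde\Omega(1/(\gamma\sqrt n))$, and this is tight for $c<0.773$. If the attacker perturbs examples independently, the rate $\tilde O(1/n)$ at fixed $\gamma$ survives for $c<0.965$ and is lost for $c>1.013$. For halfspaces we find both thresholds exactly: they are $1/2$ and $2\sqrt2-2$. The lower bounds are unconditional. The upper bounds place no limit on computation.

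## 1. Introduction

In a clean label poisoning attack, an adversary moves the training inputs slightly and leaves the labels alone. The learner is then tested on clean data. Wang et al. (2021) study such attacks on two-layer ReLU networks under a margin condition in the neural tangent kernel (NTK) space. In their regime B, every input may move by $B$. For width $m\ge\mathrm{polylog}(n)/\gamma^8$ and $B\lesssim\min\{1/\sqrt{md},\gamma/\sqrt d\}$, up to logarithms, they obtain the same rate $\tilde O(1/(\gamma^2n))$ as without an attacker.

We ask how far this result can be extended, by any analysis of any algorithm. The obvious limit is the budget at which the two classes can be pushed together, which is about $1.222\gamma$. Below that budget the poisoned sample is still correctly labeled and separable with a margin of order $\gamma$. One might therefore expect the fast rate to hold all the way. It does not. For small $\gamma$ and unrestricted dimension, we prove the following.

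- **The fast rate ends at half of the obvious limit.** Against an attacker who sees the sample, the minimax error jumps from $\tilde\Theta(1/(\gamma^2n))$ to its square root as $B/\gamma$ crosses $\pi/(\pi+2)$ (Theorem 3.1).
- **Seeing the sample matters.** Against an attacker who treats examples independently, the $1/n$ rate ends later, between $0.965\gamma$ and $1.013\gamma$ (Theorem 3.2). For $0.612<B/\gamma<0.965$ and fixed $\gamma$, error $\epsilon$ takes $\tilde\Theta(1/\epsilon^2)$ examples against the first attacker and $\tilde\Theta(1/\epsilon)$ against the second.
- **For halfspaces both thresholds are exact.** The rates on either side of each threshold are tight in $n$ and $\gamma$, up to logarithms (Theorem 2.1).

### 1.1. Related work

Attacks that perturb every training input are effective in practice (Huang et al., 2021; Fowl et al., 2021). Tao et al. (2021) model the poisoned data as a distribution close to the clean one in $\infty$-Wasserstein distance. They bound the clean risk by the adversarial risk on the poisoned data. This is useful when some classifier is robust to twice the budget, and our upper bound below the first threshold is a routine instance of that principle. Our new results concern larger budgets. Blum et al. (2021) study a different clean label model, in which the attacker inserts examples.

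Blanc et al. (2022) and Blanc & Valiant (2025) compare attackers who see the sample with attackers who do not. The latter show, for a broad family of corruption models, that subsampling makes the two equivalent at a cost polynomial in the sample size and the logarithm of the domain size. Canonne et al. (2023) separate the two for Gaussian mean testing under contamination. We give a quadratic separation for large margin classification under bounded perturbations. We know of no earlier work that locates the thresholds above.

Our proofs borrow the information gain argument of Haussler et al. (1994) and an energy increment argument in the style of Frieze & Kannan (1999).

## 2. Warm-up: Linear Predictors

### 2.1. Problem setup

Let $\mathcal G$ be a class of real functions on the unit sphere of $\mathbb R^d$. A distribution $\mathcal D$ of unit vectors $x$ with labels $y\in\{\pm1\}$ has *margin* $\gamma$ if $y\,g(x)\ge\gamma$ almost surely for some $g\in\mathcal G$.

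Clean examples $(x_t,y_t)$, $t\le n$, are drawn i.i.d. from $\mathcal D$. The learner receives $(\tilde x_t,y_t)$, where $\|\tilde x_t-x_t\|\le B$. We consider two kinds of attack.

- An **adaptive** attack is any joint law of clean and poisoned samples with these properties.
- An **oblivious** attack is one in which the triples $(x_t,\tilde x_t,y_t)$ are i.i.d.

Both may depend on $\mathcal D$. The gradient ascent attack of Wang et al. is adaptive, since it begins by training on the whole sample.

The learner knows $\gamma$ and $B$, has private randomness, and may output any classifier $h$. We write $\mathcal R_{\rm ad}$ and $\mathcal R_{\rm ob}$ for
$$\sup_d\ \inf_{\text{learner}}\ \sup_{\mathcal D,\ \text{attack}}\ \mathbb E\,\mathbb P_{(x,y)\sim\mathcal D}\big(h(x)\ne y\big)$$
under the two kinds of attack. Clearly $\mathcal R_{\rm ob}\le\mathcal R_{\rm ad}$.

**Standing conventions.** In all statements, $B=c\gamma$ for a fixed $c>0$, the margin satisfies $\gamma\le\gamma_0(c)$, and $n/\ln n\ge\gamma^{-2}$. Implied constants depend only on $c$. Tildes hide powers of $\ln n$.

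### 2.2. Two exact thresholds

**Theorem 2.1 (Halfspaces).** Let $\mathcal G=\{x\mapsto\langle v,x\rangle:\|v\|\le1\}$. Under the standing conventions, the minimax errors are as follows.

| Budget | $\mathcal R_{\rm ad}$ | $\mathcal R_{\rm ob}$ |
|---|---|---|
| $c<1/2$ | $\tilde\Theta(1/(\gamma^2n))$ | $\tilde\Theta(1/(\gamma^2n))$ |
| $1/2<c<2\sqrt2-2$ | $\tilde\Theta(1/(\gamma\sqrt n))$ | $\tilde\Theta(1/(\gamma^2n))$ |
| $2\sqrt2-2<c<5/6$ | $\tilde\Theta(1/(\gamma\sqrt n))$ | $\tilde\Theta(1/(\gamma\sqrt n))$ |

The lower bounds persist for all larger $c$. For $c>1$, both errors equal $1/2$.

## 3. Two-Layer ReLU Networks

### 3.1. Preliminaries

We use the separability condition of Ji & Telgarsky (2020), which Wang et al. also adopt.

**Assumption 1.** The distribution has margin $\gamma$ for the class of functions
$$g(x)=\mathbb E_{w\sim\mathcal N(0,I_d)}\big[\langle v(w),x\rangle\,\mathbb 1[\langle w,x\rangle>0]\big],\qquad\|v(w)\|\le1\text{ for all }w.$$

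Our results involve four constants:
$$c_0=\frac{\pi}{\pi+2}\approx0.611,\qquad c_1=\frac{2}{3/2+(2+\sqrt2)/\pi}\approx0.7732,$$
$$c_2=\frac2\Gamma\approx0.9654,\qquad c_3=4(\sqrt2-1)c_0\approx1.0124.$$
Here $\Gamma\approx2.0717$ is the maximum of $D/2+\sqrt{D^2+F^2}/\pi$ over the disc $D^2+(F-1)^2\le(1+\sqrt2)^2$.

### 3.2. Main results

Our main theorem gives the exact budget at which the fast rate ends.

**Theorem 3.1 (Adaptive attacks).** Under Assumption 1 and the standing conventions:

1. If $c<c_0$, then $\mathcal R_{\rm ad}=\tilde\Theta(1/(\gamma^2n))$.
2. If $c>c_0$, then $\mathcal R_{\rm ad}=\Omega\big(1/(\gamma\sqrt{n\ln n})\big)$.
3. If $c<c_1$, then $\mathcal R_{\rm ad}=O\big(\gamma^{-1}\sqrt{\ln n/n}\big)$.
4. If $c<c_2$, then $\mathcal R_{\rm ad}=O\big(\gamma^{-3}\sqrt{\ln n/n}\big)$.

Part 2 applies to SGD at every width and step size, and to every defense. The next theorem shows that an oblivious attacker needs a larger budget to have the same effect.

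**Theorem 3.2 (Oblivious attacks).** Under Assumption 1 and the standing conventions:

1. If $c<c_2$, then $\mathcal R_{\rm ob}=O(\gamma^{-6}\ln n/n)$. In dimension $d$, error $O(d/(\gamma^2n))$ is also attainable.
2. If $c>c_3$, then $\mathcal R_{\rm ob}=\Omega(1/(\gamma\sqrt n))$.
3. If $c>2c_0\approx1.222$, then $\mathcal R_{\rm ob}=\mathcal R_{\rm ad}=1/2$.

All of our lower bounds already hold in dimension $O(\gamma^{-2}\ln n)$.

## 4. Proof Sketch

**The adaptive attack.** Test points form an $N\times N$ grid with $N\approx\sqrt n$. Either one unknown row is positive or one unknown column is negative, and each point of that line has mass about $1/n$. Every grid point has decoys of both labels at distance about $2B$. The attacker moves a real point and its decoy to their midpoint, where they look identical.

Showing a positive midpoint in column $j$ tells the learner that $j$ is not the negative column. An adaptive attacker therefore shows positive midpoints in only half of the columns, and chooses this half after seeing where the real points fell. Rows are treated in the same way. On a quarter of the grid, both labels remain equally plausible. The error is about $N/n$.

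**The upper bounds.** Suppose the learner errs near a poisoned positive example because some nearby point is a plausible poisoned negative example. Many such errors around one example form a configuration that we call a chain. Below $c_2$, Euclidean geometry bounds the length of chains by a constant.

Against an oblivious attack, this bounds the probability of an error by a constant times the information gained from one more example, which gives the rate $1/n$. Against an adaptive attack, it yields a classifier described by $O(1/\epsilon)$ functions with clean training error $\epsilon$, which gives the rate $1/\sqrt n$.

## 5. Discussion

Separability of the poisoned sample is not enough for a fast rate on clean data. The best possible rate depends on the constant $B/\gamma$ and on what the attacker sees.

Several questions remain open. Under Assumption 1 we locate the oblivious threshold only within $[c_2,c_3]$, and we do not claim that the powers of $\gamma$ in Theorems 3.1(4) and 3.2(1) are optimal. We have no matching upper bound between $c_2$ and $2c_0$, or between $5/6$ and $1$ for halfspaces. Finally, our learners use exhaustive search or a minimax argument, so the upper bounds say nothing about SGD.

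## A. Proofs of theorems

We treat both classes together. Put $(\lambda,\mu)=(1,0)$ for halfspaces and $(\lambda,\mu)=(1/2,1/\pi)$ for networks. Define
$$\Lambda=\lambda+\mu,\qquad\Psi(D,F)=\lambda D+\mu\sqrt{D^2+F^2},\qquad\Gamma=\max_{D^2+(F-1)^2\le(1+\sqrt2)^2}\Psi(D,F),$$
$$c_0=\frac1{2\Lambda},\qquad c_1=\frac2{2\Lambda+\Psi(1,1)},\qquad c_2=\frac2\Gamma,\qquad c_3=\frac2{(1+\sqrt2)\Lambda}.$$
For networks these are the constants of Section 3. For halfspaces, $c_0=1/2$ and $c_2=c_3=2\sqrt2-2$.

In both cases $g(x)=\langle v,\phi_x\rangle$ in a Hilbert space, with $\|v\|,\|\phi_x\|\le1$. For networks, $\phi_x(w)=x\,\mathbb 1[\langle w,x\rangle>0]$ in Gaussian $L^2$.

### A.1. Local behavior of the two classes

The first lemma limits how fast a function in $\mathcal G$ can change.

**Lemma A.1.** For $g\in\mathcal G$, a unit vector $x$, and a random unit vector $X$,
$$|g(x)-\mathbb Eg(X)|\le\lambda\|x-\mathbb EX\|+\mu\,\mathbb E\angle(x,X).$$
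In particular, $g$ is $\Lambda$-Lipschitz with respect to the angle.

*Proof of Lemma A.1.* The linear case is immediate. For networks,
$$g(X)-g(x)=\big\langle\mathbb E_w[v(w)\mathbb 1[\langle w,x\rangle>0]],\,X-x\big\rangle+\mathbb E_w\big[\langle v(w),X\rangle\big(\mathbb 1[\langle w,X\rangle>0]-\mathbb 1[\langle w,x\rangle>0]\big)\big].$$
The fixed vector in the first term has norm at most $1/2$. The two indicators in the second term differ with probability $\angle(x,X)/\pi$. Take the expectation over $X$. □

The next lemma shows that the slope $\Lambda$ is nearly attained on a small cap, with room left for a bias and a second direction.

**Lemma A.2.** For every $\eta\in(0,1)$ there are $\rho,r>0$ such that the following holds for all small $\gamma$, uniformly in the dimension. For orthonormal $e_0,a,p$ and $|\theta|\le1$, some $g\in\mathcal G$ satisfies
$$\big|g(x)-\theta\gamma-\Lambda\langle a,x\rangle-\rho\langle p,x\rangle\big|\le\eta\big(\gamma+|\langle a,x\rangle|\big)$$
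for all unit $x$ with $\langle e_0,x\rangle\ge\sqrt{1-r^2}$.

*Proof of Lemma A.2.* For halfspaces take $v=\theta\gamma e_0+(1-\eta)a+\rho p$, with $\rho$ small and $r^2\le\eta$.

For networks, let subscripts $0$ and $1$ denote coordinates along $e_0$ and $a$. Put $\tau=\eta/2$ and $P=\mathbb P(|w_0|>\tau)\ge1-\tau$. Define
$$v(w)=\begin{cases}\operatorname{sgn}(w_1)\,e_0,&|w_0|\le\tau,\\(1-\tau)a+\frac2P(\theta\gamma e_0+\rho p),&|w_0|>\tau.\end{cases}$$
Then $\|v(w)\|\le1$ for small $\rho$ and $\gamma$. By the symmetry $w\mapsto-w$, the region $|w_0|>\tau$ contributes exactly
$$\tfrac P2(1-\tau)x_1+\theta\gamma x_0+\rho\langle p,x\rangle.$$
The coefficient of $x_1$ here is within $\eta/2$ of $1/2$.

Write $\langle w,x\rangle=w_1x_1+\sqrt{1-x_1^2}\,Y$, where $Y$ is standard normal and independent of $w_1$. Let $A$ be the event $\sqrt{1-x_1^2}\,|Y|<|w_1x_1|$. It has probability $\frac2\pi\arcsin|x_1|$. Averaging over the sign of $w_1$ shows that the region $|w_0|\le\tau$ contributes
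$$x_0\,\frac{\arcsin x_1}{\pi}\,\mathbb P(|w_0|\le\tau\mid A).$$

The event $A$ depends only on the polar angle of $(Y,w_1)$, and on it $Y^2\le x_1^2(Y^2+w_1^2)$. Hence $\mathbb E[Y^2\mid A]\le2r^2$. Also $w_0=x_0Y/\sqrt{1-x_1^2}+Z$, where the coefficient of $Y$ is at most $1$, and $Z$ is centered, independent of $(Y,w_1)$, and has variance at most $r^2$. So $\mathbb E[w_0^2\mid A]\le3r^2$. By Markov's inequality, the contribution is $\frac{x_1}\pi(1+O(r^2/\tau^2))$. Taking $r$ small finishes the proof. □

### A.2. Proofs of the lower bounds

Without any attack, $\mathcal G$ contains the functions $\lambda\langle u,\cdot\rangle$ with $\|u\|\le1$. These shatter $\lfloor\lambda^2/\gamma^2\rfloor$ orthonormal vectors with margin $\gamma$. The classical lower bound of order (number of shattered points)$/n$ therefore gives $\mathcal R_{\rm ob}=\Omega(1/(\gamma^2n))$ (Ehrenfeucht et al., 1989).

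**Flat coordinates.** We describe the remaining constructions by points $u\perp e_0$, which stand for
$$x(u)=\sqrt{1-\gamma^2\|u\|^2}\,e_0+\gamma u.$$
Fix constants $c'<c$ and $\kappa>1$. It suffices to check three conditions:

- All points satisfy $\|u\|\le r/\gamma$.
- The attack moves each $u$ by at most $c'$.
- For some $f(u)=\theta+\Lambda\langle a,u\rangle+\rho\langle p,u\rangle$ with parameters as in Lemma A.2, all clean examples satisfy $|\langle a,u\rangle|\le4c'$ and $yf(u)\ge\kappa-O(\eta)$.

Indeed, for small $\eta$, Lemma A.2 then gives margin $\gamma$. The map $x(\cdot)$ is $\gamma/\sqrt{1-r^2}$-Lipschitz, so the attack respects the budget once $r$ is small enough.

For example, if $c>1/\Lambda$, take $c'\in(1/\Lambda,c)$ and a unit vector $e$. The examples $(yc'e,y)$ and the examples $(-yc'e,y)$, with $y$ uniform, define two legal distributions. They label the same two points oppositely. Moving every input to $0$ makes them indistinguishable, so the minimax error is $1/2$. This proves Theorem 3.2(3) and the last claim of Theorem 2.1.

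Below, a *family* is a set of unit vectors whose pairwise inner products are at most $\eta$ in absolute value. Families of size $O(n)$ exist in dimension $O(\eta^{-2}\ln n)$. Different families are placed in mutually orthogonal subspaces, all orthogonal to $e$.

Both constructions have $k$ blocks, and their points have norm $O(\sqrt k/\rho)$. We can therefore meet the first condition with $k=\Theta(\gamma^{-2})$ and $k\le\gamma^{-2}/6$. The total dimension is $O(\gamma^{-2}\ln n)$.

**Proposition A.3.** If $c>c_0$, then $\mathcal R_{\rm ad}=\Omega\big(1/(\gamma\sqrt{n\ln n})\big)$.

*Proof of Proposition A.3.* Fix $c'\in(c_0,c)$ and set
$$\kappa=2\Lambda c'>1,\qquad K=\frac{\kappa\sqrt k}\rho,\qquad N=\Big\lfloor\sqrt{\frac n{6k\ln n}}\Big\rfloor\ge1,\qquad\alpha=\frac{kN^2}{2n}.$$
For each block $b\le k$, take families $(p_{bi})_{i\le N}$ and $(q_{bj})_{j\le N}$. Put $u_{bij}=K(p_{bi}-q_{bj})$.

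*The distribution.* Each block independently has a *target*, uniform among its $N$ rows and $N$ columns. To draw an example, choose a *cell* $(b,y,i,j)$ uniformly and output $(u_{bij}+s\,y\,c'e,\ y)$. The *level* $s$ equals $2$, except in the following cases.

- If the target of $b$ is row $i$, a negative example has $s=4$, and a positive example has $s=0$ with probability $\alpha$.
- If the target of $b$ is column $j$, a positive example has $s=4$, and a negative example has $s=0$ with probability $\alpha$.

Thus $u_{bij}$ has mass $1/(4n)$ with label $+1$ if the target is row $i$. It has the same mass with label $-1$ if the target is column $j$.

Take $\theta=0$ and $a=e$. Let $p$ be $k^{-1/2}$ times the sum over blocks of the target's vector $p_{bi}$ or $q_{bj}$. Up to an error $\kappa\eta$, the value $yf(u)$ equals

- $s\kappa/2+y\kappa$ in a target row,
- $s\kappa/2-y\kappa$ in a target column,
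- $s\kappa/2$ elsewhere.

Each of these is at least $\kappa$, so the distribution is legal.

*The attack.* The expected count of a cell is $n/(2kN^2)\ge3\ln n$. Let $E$ be the event that no cell has more than twice this count. By Chernoff's bound and a union bound, $\mathbb P(E)\ge1-2kN^2/n\ge1/2$. Outside $E$ the attacker does nothing.

On $E$, the attacker chooses a set of rows $I_b$ and a set of columns $J_b$ in each block. A positive example is shown at level $1$ if $j\in J_b$, and at level $3$ otherwise. A negative example is shown at level $1$ if $i\in I_b$, and at level $3$ otherwise.

Suppose the target is row $i^*$, and condition on the cells of all $n$ examples. The set $I_b$ is uniform among sets not containing $i^*$. For each $j$, the cell $(b,+1,i^*,j)$ contains a level $0$ example with probability at most $\alpha n/(kN^2)=1/2$, independently over $j$. If it does, the attacker puts $j$ in $J_b$. If it does not, the attacker puts $j$ in $J_b$ with the probability that makes the total exactly $1/2$. For a column target, exchange rows with columns and $+1$ with $-1$.

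Level $0$ examples are always shown at level $1$, and level $4$ examples at level $3$. Every example therefore moves by exactly $c'$.

Given the cells and the targets, the pairs $(I_b,J_b)$ are independent across blocks. Relative to the uniform law on pairs of subsets, $(I_b,J_b)$ has density $2\cdot\mathbb 1[i\notin I_b]$ if the target is row $i$. It has density $2\cdot\mathbb 1[j\notin J_b]$ if the target is column $j$.

*The error.* The poisoned sample is a function of the cells and these sets. Fix cells satisfying $E$, the learner's randomness, and the sets of all blocks other than $b$. The output $h$ is then a function of $(I_b,J_b)$. Averaged over the target, its error on the points $u_{bij}$ of block $b$ is
$$\frac1{2N}\cdot\frac1{4n}\cdot2\sum_{i,j}\mathbb E_{\rm unif}\Big[\mathbb 1[i\notin I_b,\ h(u_{bij})=-1]+\mathbb 1[j\notin J_b,\ h(u_{bij})=+1]\Big].$$
Each expectation is at least $\mathbb P_{\rm unif}(i\notin I_b,\ j\notin J_b)=1/4$. So the displayed quantity is at least $N/(16n)$. Summing over blocks and multiplying by $\mathbb P(E)$ gives $\mathcal R_{\rm ad}\ge kN/(32n)$, which is the claim. □

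An oblivious attacker cannot choose the sets after seeing the sample. The next construction instead spends part of the budget on erasing the column index from positive examples.

**Proposition A.4.** If $c>c_3$, then $\mathcal R_{\rm ob}=\Omega(1/(\gamma\sqrt n))$.

*Proof of Proposition A.4.* Fix $c'\in(c_3,c)$ with $c'\le2/\Lambda$, and set
$$\theta=\frac{\Lambda c'}2,\qquad\kappa=(1+\sqrt2)\theta>1,\qquad K=\frac{(\kappa+\theta)\sqrt k}\rho,\qquad N=\big\lceil4\sqrt{n/k}\big\rceil\ge4.$$
Take a family $(p_{bi})_{i\le N}$ for each block and one further family $(q_j)_{j\le2n}$. Put $u_{bij}=Kp_{bi}+c'q_j$.

Choose a column $j^*$ and rows $i_1^*,\dots,i_k^*$ independently and uniformly. Let
$$a=\frac{q_{j^*}+e}{\sqrt2},\qquad p=-\frac1{\sqrt k}\sum_bp_{bi_b^*}.$$
With probability $1/N$ an example is positive, and $(b,i)$ is uniform subject to $i\ne i_b^*$. Otherwise it is negative, and $(b,i,j)$ is uniform subject to $j\ne j^*$. The points are as follows.

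| Case | Clean point | Shown point | $f$ at the clean point, up to $O(\eta)$ |
|---|---|---|---|
| $y=+1$ | $u_{bij^*}$ | $Kp_{bi}$ | $\theta+\sqrt2\theta=\kappa$ |
| $y=-1$, $i=i_b^*$ | $u_{bij}$ | $u_{bij}-c'e$ | $\theta-(\kappa+\theta)=-\kappa$ |
| $y=-1$, $i\ne i_b^*$ | $u_{bij}-c'e-c'a$ | $u_{bij}-c'e$ | $\theta-\sqrt2\theta-2\theta=-\kappa$ |

Every point moves by $c'$, so the instance is legal.

Call a row *unseen* if no positive example uses it, and a column *unseen* if no negative example uses it. All consistent parameter values give the shown sample the same likelihood. Under the posterior, therefore, $j^*$ and the $i_b^*$ are independent and uniform on the unseen columns and rows.

At least $n$ columns are unseen. A block receives $n/(kN)\le N/16$ positive examples on average. With probability at least $1/2$, it thus has at least $N/2\ge2$ unseen rows. Take an unseen row $i$ of such a block and an unseen column $j$.

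- With posterior probability at least $1/(4n)$, we have $j=j^*$ and $i\ne i_b^*$. Then $u_{bij}$ is positive, with mass at least $1/(kN^2)$.
- With posterior probability at least $1/(2N)$, we have $i=i_b^*$ and $j\ne j^*$. Then $u_{bij}$ is negative, with mass at least $1/(4kNn)$.

Either prediction at $u_{bij}$ costs at least $1/(8kN^2n)$ in expectation. Hence
$$\mathcal R_{\rm ob}\ge\frac k2\cdot\frac N2\cdot n\cdot\frac1{8kN^2n}=\frac1{32N}.\qquad\square$$

### A.3. Proofs of the upper bounds

We first reduce to a finite problem. Each reduction shrinks $\gamma$ by a factor arbitrarily close to $1$ and increases $c$ by an arbitrarily small constant. This is harmless because all our conditions on $c$ are strict. Throughout, $\tau>0$ is a sufficiently small constant depending on $c$.

**Lemma A.5.** In proving upper bounds we may assume the following. Clean and poisoned inputs lie in a finite subset $\mathcal X$ of the sphere. The attack moves inputs by an angle of at most $B$. The margin is attained by a member of a known finite set $\mathcal G_0\subset\mathcal G$.

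In dimension $d$ one can take $\ln|\mathcal G_0|=O(d/\gamma^2)$. At an additive cost of $O(1/n)$ in the error, one can instead take
$$\ln|\mathcal G_0|=\begin{cases}O(\gamma^{-2}\ln^2n)&\text{for halfspaces},\\O(\gamma^{-6}\ln n)&\text{for networks}.\end{cases}$$

*Proof of Lemma A.5.* Let $\eta=\tau\gamma$. Normalizing $\tilde x$ gives a unit vector at angle at most $\arcsin B$ from $x$. Round all inputs, including test inputs, to an $\eta$-net $\mathcal X$. Let $\mathcal G_0$ be an $\eta$-net of $\mathcal G$ in the supremum norm. By Lemma A.1, the margin and the budget change by $O(\eta)$.

For halfspaces, $\ln|\mathcal G_0|=O(d\ln(1/\eta))$. For networks we use the dual Sudakov inequality (Ledoux & Talagrand, 1991). It gives
$$\ln|\mathcal G_0|=O\big(\eta^{-2}(\mathbb E\sup_x|Z_x|)^2\big),$$
where $Z$ is the centered Gaussian process with covariance $\langle\phi_x,\phi_{x'}\rangle$. Since $\|\phi_x-\phi_{x'}\|^2\le2\|x-x'\|$, Dudley's entropy integral bounds the expectation by $O(\sqrt d)$.

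It remains to reduce the dimension. We first approximate the true separator $g$ by a function that depends on few directions. For halfspaces, take $U=\operatorname{span}(v)$ and $g_U=g$.

For networks and a subspace $U$, let $v_U=P_U\mathbb E[v\mid P_Uw]$. This is the orthogonal projection of $v$ onto the $U$-valued functions of $P_Uw$. It is bounded by $1$, so it defines some $g_U\in\mathcal G$.

Start from $U=\{0\}$. If $|g(x)-g_U(x)|>\eta$ for some $x$, let $U'=U+\operatorname{span}(x)$. Since $\phi_x$ is a $U'$-valued function of $P_{U'}w$, we get $|\langle v_{U'}-v_U,\phi_x\rangle|>\eta$. Hence $\|v_{U'}\|^2>\|v_U\|^2+\eta^2$. The process stops with $\dim U\le\eta^{-2}$ and $\|g-g_U\|_\infty\le\eta$.

On the sphere, $g_U(x)$ depends only on $P_Ux$. Any isometric embedding $Q:U\to\mathbb R^{d'}$ transports $v_U$ to $\mathbb R^{d'}$. This gives a member $g'$ of the class in dimension $d'$ with $g'(x')=g_U(x)$ whenever $Q^\top x'=P_Ux$.

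The learner draws a $d'\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/d')$ entries, applies it to all inputs, and normalizes. Take $d'=C\eta^{-2}(\ell+\ln n)$, where $\ell$ is the above bound on $\dim U$. On any fixed subspace of dimension at most $\ell+2$, all singular values of $\Pi$ lie in $[1-\eta,1+\eta]$, except with probability $n^{-2}$ (Davidson & Szarek, 2001). In that case call $\Pi$ *good* on the subspace.

Let $Q$ be the polar factor of $\Pi|_U$. Write $x=P_Ux+se$ with $e\perp U$ a unit vector. If $\Pi$ is good on $\operatorname{span}(U,x)$, then $s\Pi e$ is within $O(\eta)$ of $se'$ for a unit vector $e'\perp QU$. The image of $x$ is therefore within $O(\eta)$ of $QP_Ux+se'$, and has margin $\gamma-O(\eta)$ under $g'$. If $\Pi$ is also good on $\operatorname{span}(U,x,\tilde x)$, the images of $x$ and $\tilde x$ are at angle at most $(1+O(\gamma))B$.

Given $\Pi$, replace each clean example that fails the first condition by a fixed example with the required margin. Undo each perturbation that fails the second condition. This gives a legal instance in dimension $d'$ with the same kind of attack. Since $\Pi$ is independent of the data, the replacements affect the sample or the test point with probability $O(1/n)$. Applying the net bounds in dimension $d'$ completes the proof. □

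From now on all points lie in $\mathcal X$, and "near" means at angle at most $B$. We say that $g$ **explains** $(z,y)$ if $y\,g(x)\ge\gamma$ for some $x$ near $z$. The true separator explains every poisoned example.

A **chain** at $(z,y)$ is a sequence of triples $(g_j,x_j,z_j)$ such that:

- $x_j$ is near $z$, and $y\,g_j(x_j)\ge\gamma$;
- $z_j$ is near $x_j$;
- $g_i$ explains $(z_j,-y)$ whenever $i<j$.

The following lemma is the geometric core of the upper bounds.

**Lemma A.6.** Each of the following sequences has length less than a constant $L=L(c,\tau)$.

1. A chain, if $c<c_2$.
2. For halfspaces with $c<5/6$, a chain for which some $g_0$ explains $(z,y)$ and satisfies $y\,g_0(x_j)\le0$ for all $j$.
3. A sequence $(g_j,x_j)$ with all $x_j$ near one point $z$, and with $g_i(x_i)-g_i(x_j)\ge(\Psi(1,1)+\tau)B$ for all $i<j$.

*Proof of Lemma A.6.* Since $\mathcal G=-\mathcal G$, we may take $y=+1$. Suppose the length is $2^\ell$. We will use the following consequence of Lemma A.1. If $X$ is at angle at most $4B$ from $x$, with $\|\mathbb EX-x\|\le DB$ and $\mathbb E\|X-\mathbb EX\|^2\le F^2B^2$, then
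$$g(x)-\mathbb Eg(X)\le(1+O(\gamma^2))\,B\,\Psi(D,F).\tag{1}$$

Put $\xi_j=(x_j-z)/B$, which lies in the unit ball. Bars denote averages over index sets. The averages of $\xi$ over dyadic intervals form a martingale whose $\ell$ increments have total second moment at most $1$. Some dyadic interval therefore has a left half $I$ and a right half $J$ with
$$\|\bar\xi_I-\bar\xi_J\|\le2/\sqrt\ell.$$

*Part 1.* For $i<j$, choose $x_{ij}$ near $z_j$ with $g_i(x_{ij})\le-\gamma$. The vectors $\zeta_j=(z_j-x_j)/B$ and $\omega_{ij}=(x_{ij}-z_j)/B$ lie in the unit ball. Let $t=\|\bar\zeta_J\|$ and $\sigma^2=1-\|\bar\xi_I\|^2$.

The average of $\|\bar\xi_I-\xi_i+\bar\zeta_J\|^2$ over $i\in I$ is at most $\sigma^2+t^2$. Fix an $i\in I$ that meets this bound. Let $t'$ be the norm of the average of $\omega_{ij}$ over $j\in J$.

Take $X=x_{ij}$ with $j$ uniform in $J$. Then $(X-x_i)/B=\xi_j+\zeta_j+\omega_{ij}-\xi_i$. By the triangle inequality for means and for standard deviations, (1) applies with
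$$D=\sqrt{\sigma^2+t^2}+t'+\frac2{\sqrt\ell},\qquad F=1+\sqrt{1-t^2}+\sqrt{1-t'^2}.$$
The vector $(D-2/\sqrt\ell,\ F-1)$ is a sum of two vectors of lengths $\sqrt{1+\sigma^2}\le\sqrt2$ and $1$. Hence
$$2\gamma\le g_i(x_i)-\mathbb Eg_i(X)\le(1+O(\gamma^2))\,c\gamma\,\big(\Gamma+2\Lambda/\sqrt\ell\big).$$
For $c<2/\Gamma$ and small $\gamma$, this bounds $\ell$.

*Part 2.* We may assume $c\ge1/2$, by Part 1. Since $g_0(z)\ge\gamma-B$ and $g_0(x_i)\le0$ for all $i$, linearity gives $\|\bar\xi_I\|\ge1/c-1$. Here $\Psi(D,F)=D$, so the same argument yields
$$2\le(1+O(\gamma^2))\Big(c+\sqrt{2c^2-(1-c)^2}+2c/\sqrt\ell\Big).$$
The inequality $2c^2-(1-c)^2<(2-c)^2$ is equivalent to $c<5/6$. So $\ell$ is bounded.

*Part 3.* Choose $i\in I$ with $\|\xi_i-\bar\xi_I\|\le1$, and let $X=x_j$ with $j$ uniform in $J$. Apply (1) with $D=1+2/\sqrt\ell$ and $F=1$. □

We now show that short chains imply a fast rate against oblivious attacks.

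**Proposition A.7.** If $c<c_2$, some learner has expected error $O(\ln|\mathcal G_0|/n)$ against every oblivious attack.

*Proof of Proposition A.7.* Randomized learners form a compact convex set of finite dimension, and the risk is linear in the learner. By the minimax theorem, it suffices to bound the Bayes risk for every finitely supported prior on instances.

Let $g\in\mathcal G_0$ be the separator of the random instance, and let $Z_1,\dots,Z_n$ be the poisoned labeled examples. By the chain rule for mutual information, there is a $t<n$ with
$$I(g;Z_{t+1}\mid Z_1,\dots,Z_t)\le\ln|\mathcal G_0|/n.\tag{2}$$
Let $P$ be the posterior of $g$ given $Z_1,\dots,Z_t$, and put
$$\nu(z,y)=P\big(g\text{ does not explain }(z,y)\big).$$
On input $x$, the classifier $h$ minimizes $\nu(z,y)$ over labels $y$ and points $z$ near $x$. It returns the minimizing label.

Let $A(z,y)$ be the set of $g\in\mathcal G_0$ for which some $x_g$ near $z$ has $y\,g(x_g)\ge\gamma$ and $h(x_g)\ne y$. We claim that
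$$P(A(z,y))\le L^2\nu(z,y).\tag{3}$$
By the definition of $h$, each such $g$ has a point $z_g$ near $x_g$ with $\nu(z_g,-y)\le\nu(z,y)$. Suppose $P(A(z,y))>0$, and draw $g_1,\dots,g_L$ independently from $P$ conditioned on $A(z,y)$. For $i<j$, the probability that $g_i$ fails to explain $(z_{g_j},-y)$ is at most $\nu(z,y)/P(A(z,y))$. If (3) were false, a union bound would produce a chain of length $L$. This contradicts Lemma A.6(1).

Let $P'$ be the posterior after also seeing $Z_{t+1}$. Put $\Delta=\mathrm{KL}(P'\|P)$ and $A=A(Z_{t+1})$. Since $P'$ is supported on functions that explain $Z_{t+1}$,
$$\Delta\ge-\ln(1-\nu(Z_{t+1}))\ge\nu(Z_{t+1}).$$
The Donsker–Varadhan inequality, applied to the indicator of $A$, and (3) give
$$P'(A)\le\Delta+\ln(1+2P(A))\le(1+2L^2)\Delta.$$

The clean example behind $Z_{t+1}$ is a fresh test example for $h$. It is misclassified only if $g\in A$. The Bayes risk is therefore at most $(1+2L^2)\,\mathbb E\Delta$, and $\mathbb E\Delta$ is the left side of (2). □

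Against an adaptive attack, $Z_1,\dots,Z_t$ may depend on the next clean example, so the last step fails. We instead construct a simple classifier that is accurate on every possible clean sample.

We use two known facts.

- The functions $\langle v,\phi_x\rangle$ with $\|v\|,\|\phi_x\|\le1$ have $\ell_\infty$ covering numbers on $2n$ points satisfying $\ln\mathcal N_\infty(\eta,2n)=O(\eta^{-2}\ln(n/\eta))$ (Zhang, 2002).
- For any class of real functions and any $\eta>0$, with probability at least $1-1/n$ over the clean sample, every $f$ in the class satisfies (Bartlett, 1998)
$$\mathbb P_{\mathcal D}(yf(x)\le0)\le\frac2n\#\{t:y_tf(x_t)<\eta\}+O\Big(\frac{\ln\mathcal N_\infty(\eta/2,2n)+\ln n}n\Big).\tag{4}$$

**Proposition A.8.** Against every adaptive attack, the following expected errors are attainable.

1. $O(\ln n/(\gamma^2n))$, if $c<c_0$.
2. $O(\gamma^{-1}\sqrt{\ln n/n})$, if $c<c_1$.
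3. $O\big(\sqrt{\ln|\mathcal G_0|/n}+\ln n/n\big)$, if $c<c_2$, or if $c<5/6$ for halfspaces.

*Proof of Proposition A.8.* Let $(z_t,y_t)$ be the poisoned examples. Let $V\subset\mathcal G_0$ consist of the functions that explain all of them. It contains the true separator. By Lemma A.1,
$$y_t\,g(x)\ge\gamma-2\Lambda B\qquad\text{for all }g\in V\text{ and all }x\text{ near }z_t.\tag{5}$$

*Part 1.* Output the sign of any $g\in V$. By (5), it has margin $\Omega(\gamma)$ on the whole clean sample. Apply (4).

For the other parts, fix $g_0\in V$ and $\epsilon>0$. We build a list $W\subset V$, starting from $\{g_0\}$. Each list defines a score $f_W$, specified below together with a threshold $\eta$.

Say that $g\in V$ *objects at $t$* if some $x$ near $z_t$ has $y_t\,g(x)\ge\gamma$ and $y_tf_W(x)<\eta$. While some $g\in V$ objects at more than $\epsilon n$ indices, add it to $W$ and charge those indices. Finally, output the sign of $f_W$.

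We will show that each index is charged fewer than $L$ times. The process then stops with $|W|\le1+L/\epsilon$. At that point the true separator objects at no more than $\epsilon n$ indices, so the first term in (4) is at most $2\epsilon$.

*Part 2.* Take $f_W=\max_{g\in W}g+\min_{g\in W}g$ and $\eta=\tau\gamma$. Consider an index $t$, with $y_t=+1$ by symmetry. Let $(g_j,x_j)$ be its successive charged objections. For $i<j$, the function $g_i$ is in the list at the time of objection $j$. By (5), $g_i(x_j)<\tau\gamma-\gamma+2\Lambda B$. Therefore
$$g_i(x_i)-g_i(x_j)\ge(2-\tau)\gamma-2\Lambda B\ge(\Psi(1,1)+\tau)B,$$
where the last step uses $c<c_1$ and small $\tau$. Lemma A.6(3) bounds the number of charges.

Covering each list member separately gives $\ln\mathcal N_\infty=O((1+L/\epsilon)\gamma^{-2}\ln n)$. Apply (4) with $\epsilon=\gamma^{-1}\sqrt{\ln n/n}$.

*Part 3.* On input $x$, let $y_0=\operatorname{sgn}g_0(x)$, with $\operatorname{sgn}0=+1$. Set $f_W(x)=y_0$ if there is a $z'$ near $x$ such that every member of $W$ explains $(z',y_0)$. Otherwise set $f_W(x)=-y_0$. Take $\eta=1$.

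Suppose $x$ is near $z_t$ and $f_W(x)\ne y_t$. Then $y_0=-y_t$, since otherwise $z'=z_t$ would be a witness. So $y_t\,g_0(x)\le0$, and every member of $W$ explains $(z',-y_t)$ for some $z'$ near $x$. The charged objections at $t$ thus form a chain at $(z_t,y_t)$ with the extra property in Lemma A.6(2). Parts 1 and 2 of that lemma bound the number of charges.

There are at most $|\mathcal G_0|^{1+L/\epsilon}$ possible scores. Apply (4) with $\epsilon=\sqrt{\ln|\mathcal G_0|/n}$. □

*Proofs of Theorems 2.1, 3.1 and 3.2.* All the lower bounds are in Section A.2. The upper bounds in Theorem 3.1(1) and (3) are Proposition A.8(1) and (2). Theorem 3.1(4) follows from Proposition A.8(3) and Lemma A.5. Theorem 3.2(1) follows from Proposition A.7 and Lemma A.5.

For halfspaces, Lemma A.5 gives $\ln|\mathcal G_0|=\tilde O(\gamma^{-2})$. Propositions A.7 and A.8, together with $\mathcal R_{\rm ob}\le\mathcal R_{\rm ad}$, then give every upper bound in the table of Theorem 2.1. □
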